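\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\tilde{\widetilde}
\def\hat{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The instability of quadratic termination in methods\\ that combine few stored directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact line searches, several limited memory Quasi-Newton methods minimize a convex quadratic in $n$ variables in at most $n$ steps, whatever its condition number $\kappa$. We prove that this property is unstable for every method whose steps and stored vectors are linear combinations of the newest gradient and of $m$ previously stored vectors, however the coefficients are chosen. Under worst-case relative gradient errors of size $\delta\le1/\kappa$, all such methods need $\Omega(\sqrt\kappa\log(1/\eps))$ gradients to reach a relative accuracy $\eps\le1/2$, already in dimension $n=O(m\log^2\kappa\,\log(1/\delta))$. Under errors of the same size $BFGS$ needs $O(n\log\kappa+\log(1/\eps))$ iterations. In lower dimension we obtain an explicit trade-off between memory, precision and iterations. The separation from $BFGS$ also holds for exact gradients of a smooth, nearly quadratic function, if the method is deterministic, uses exact line searches, and satisfies an angle condition or a standard termination condition. The results cover $L$-$BFGS$ and the quadratically terminating Householder method of Cipolla, Di Fiore and Zellini.
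\end{abstract}

\section{Introduction}
In order to minimize $f:\R^n\to\R$ without storing a dense Hessian approximation $B_k$, one can apply the $BFGS$ update to a simpler matrix $\tilde B_k$. In $L$-$BFGS$ \cite{LN} this matrix is built from a few recent steps, and in the $\mathcal L$QN methods \cite{DFLZ} it is the projection of $B_k$ onto a matrix algebra. Cipolla, Di Fiore and Zellini \cite{CDZ} choose the algebra at each step, by means of three Householder reflections, so that
\begin{equation}\tag{I}\label{I}
\tr\tilde B_k\le\tr B_k,\qquad\det\tilde B_k\ge\det B_k,\qquad\tilde B_ks_k=B_ks_k,
\end{equation}
where $s_k=x_{k+1}-x_k$. Their method costs $O(n)$ per step, converges on convex functions and, like $L$-$BFGS$ \cite{KON} and the methods in \cite{EF}, has quadratic termination. They leave open how far the self correcting properties of such a method can be improved through the choice of $\tilde B_k$.

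Quadratic termination is the one guarantee of these methods which does not depend on the condition number $\kappa$. It is therefore natural to ask whether a method with few stored directions can keep this guarantee, even approximately, when the gradients are slightly wrong or the function is slightly non quadratic. We show that it cannot.

We study \emph{$m$-vector methods} (Definition~\ref{def:method}). They form their steps, and renew $m$ stored vectors, by linear combinations of these vectors with the newest gradient or Hessian-vector product. The coefficients are unrestricted. Although the terminating method of \cite{CDZ} also stores $n$ eigenvalues, it turns out to be a $2$-vector method (Lemma~\ref{lem:house}). We obtain three results.

First, let $q$ be a convex quadratic with minimum zero, and allow worst-case relative errors $\delta\le1/\kappa$, with $\kappa\ge100$. If $n\ge2(m+2)\log^2\kappa\,\log(40/\delta)$, then for a suitable $q$ every $m$-vector method can be forced to satisfy
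\begin{equation}\tag{II}\label{II}
q(x_k)\ge e^{-\delta-14k/\sqrt\kappa}\,q(x_0)\qquad\text{for all }k.
\end{equation}
Up to the constant, this is the Chebyshev rate, which is available in infinite dimension. Thus the finiteness of $n$ is of no help. Theorem~\ref{thm:main} gives an explicit exponent of $\kappa$ for smaller $n$. In terms of the number of distinct eigenvalues, this exponent is asymptotically sharp when it is small (Section~\ref{sec:sharp}).

Second, the same rate is forced in exact arithmetic by a $C^\infty$ function whose Hessian is almost constant, in dimension polylogarithmic in $\kappa$ for fixed $m$ (Theorem~\ref{thm:smooth}). Here the method must be deterministic, use exact line searches, and satisfy an angle condition or a termination condition.

Third, in both situations $BFGS$ needs only $O(n\log\kappa+\log(1/\eps))$ iterations (Theorem~\ref{thm:bfgs}). This remains true under \eqref{I} if the trace is weighted by the inverse Hessian. Hence that stronger form of self correction is out of reach of $m$-vector methods in the above dimensions.

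The closest earlier work concerns the Conjugate Gradient method (CG). Greenbaum \cite{G} proved that slightly perturbed CG behaves like exact CG on a larger matrix, whose eigenvalues lie in tiny intervals around the original ones; see also the experiments in \cite{GS}. Musco, Musco and Sidford \cite{MMS} proved that polynomial approximation on such intervals can require degree $\Omega(\kappa^{1/5})$. They expected the true exponent to be $1/2$, and asked whether such polynomials give an actual lower bound for the perturbed iteration. Lemma~\ref{lem:poly} gives the exponent $1/2$, with one more factor $\log\kappa$ in the number of intervals. Theorem~\ref{thm:sim} is a converse of Greenbaum's theorem for worst-case errors and multiple eigenvalues, and it holds for all $m$-vector methods.

Lower bounds without a memory restriction \cite{N,DEM}, including those for spectra in several intervals \cite{KMS}, need a dimension at least as large as the number of products. Slow convergence is known for particular conjugate gradient and subspace rules \cite{P,DFST,KDG}. The bounds on memory measured in bits in \cite{MSSV,B} allow more general algorithms, but concern nonsmooth minimization and feasibility problems.

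Our bounds do not describe the rounding errors of a specific computer. They also do not cover methods whose directions leave the span of the stored vectors. Examples are $\mathcal L$QN with a fixed algebra, Algorithm~3 of \cite{CDZ}, and solvers based on modular arithmetic such as \cite{K}.

\section{Notation and preliminaries}
We write pd for real symmetric positive definite, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_A^2=v^TAv$. Logarithms are natural. Given a pd matrix $A$ and $x_*\in\R^n$, set
\[
q(x)=\tfrac12\|x-x_*\|_A^2,\qquad e_k=x_k-x_* .
\]
The distinct eigenvalues of $A$ are denoted by $a_j$, and $P_j$ is the orthogonal projector onto the eigenspace of $a_j$. The $BFGS$ update is
\[
\Phi(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.
\]
In a line search method, $g_k$ is the gradient received at $x_k$, $s_k=\lambda_kd_k$ is the step and $y_k=g_{k+1}-g_k$.

\subsection{Methods with $m$ stored directions}
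\begin{definition}\label{def:method}
An $m$-vector method starts from $x_0\in\R^n$ and $V_0=\{0\}$. For $k=0,1,\dots$ it does the following.
\begin{enumerate}
\item It makes one \emph{call}, asking either for the gradient at $x_k$ or for a product $Av$ with $v\in V_k$. It receives an \emph{answer} $w_k$.
\item It chooses a point $x_{k+1}\in x_k+V_k+\Span\{w_k\}$ and a subspace $V_{k+1}\subseteq V_k+\Span\{w_k\}$ of dimension at most $m$.
\end{enumerate}
The choices may depend in any way on the whole history, and even on $A$ and $x_*$.
\end{definition}

In particular, inner products, function values, exact line searches and the storage of scalars are free. The gradient method has $m=0$, and CG has $m=2$. For $L$-$BFGS$ with $M$ pairs and scalar initial matrices one takes $V_k=\Span\{s_i,g_i:k-M\le i<k\}$, so $m=2M$. Restarts, reorthogonalization and deflation by computed Ritz vectors are allowed, as long as at most $m$ vectors are kept.

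Algorithm~5 of \cite{CDZ}, which we call the \emph{Householder method}, sets $B_0=I$, $d_k=-B_k^{-1}g_k$ and $B_{k+1}=\Phi(\tilde B_k,s_k,y_k)$. The matrix $\tilde B_k$ is diagonalized by an orthogonal matrix, some of whose columns form a basis of $\Span\{s_k,B_ks_k,g_{k+1}\}$. (We take its test for $s_k$ being an eigenvector of $B_k$ to be exact.)

\begin{lemma}\label{lem:house}
The Householder method is a $2$-vector method, for any step lengths and any positive scaling of $\tilde B_k$.
\end{lemma}
\begin{proof}
Since $B_ks_k=-\lambda_kg_k$, the space $S=\Span\{s_k,g_k,g_{k+1}\}$ is invariant under $\tilde B_k$. The range of $B_{k+1}-\tilde B_k$ lies in $S$. Hence $S$ is invariant under $B_{k+1}$ and its inverse, and $d_{k+1}\in S$. Take $V_{k+1}=\Span\{s_k,g_k\}$.
\end{proof}

\subsection{Assumptions on the errors}
\begin{definition}\label{def:err}
An answer $w$ to a call with exact value $z$ is \emph{$\delta$-accurate} if
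\[
\|P_j(w-z)\|\le\delta\|P_jz\|\qquad\text{for every }j.
\]
\end{definition}
This is a strict requirement. It implies both $\|w-z\|\le\delta\|z\|$ and $\|w-z\|_{A^{-1}}\le\delta\|z\|_{A^{-1}}$, so our lower bounds hold in either of these error models. All other operations are exact.

\section{The lower bound for inexact gradients}
Let $\kappa>1$, let $N\ge1$ be an integer, and put $h=(\log\kappa)/N$. For $0<\delta\le\min\{h,1\}$ define
\begin{equation}\label{eq:rho}
\rho=\Big(4+h^2+h\log\frac{14}{\delta}\Big)^{-1/2},\qquad
\gamma=\frac{3}{\rho\,\sinh(\rho\log\kappa)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge(m+2)(N+1)$ and $x_0\in\R^n$. There are a pd matrix $A$ with spectrum in $[1,\kappa]$ and a point $x_*$ such that every $m$-vector method can be given $\delta$-accurate answers for which
\[
q(x_k)\ge e^{-\delta-\gamma k}\,q(x_0)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

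The idea is to use the errors to imitate an operator with continuous spectrum. At any moment only $m+2$ vectors have to be imitated, so directions discarded by the method can be used again. We first construct the imitation, and then choose the spectrum.

\subsection{Imitating a continuous spectrum}
Assume that every eigenvalue of $A$ has multiplicity at least $m+2$, and that the intervals $I_j=(e^{-\delta}a_j,a_j]$ are disjoint. Let $\omega$ be a probability measure on their union. In the real space $L^2(\omega)$, with inner product $(\cdot,\cdot)$, let $\hat A$ be multiplication by the variable $t$ and $Q_j$ multiplication by the indicator of $I_j$. Put $\hat e_0(t)=t^{-1/2}$.

We call a linear map $T$ from a subspace $W\subseteq\R^n$ into $L^2(\omega)$ \emph{faithful} if $\|Q_jTv\|=\|P_jv\|$ for all $v\in W$ and all $j$. A faithful map is an isometry. Adaptive extension of isometries is a classical device for lower bounds \cite{N}. Here we apply it in each eigenspace, and only to the vectors still stored.

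\begin{lemma}\label{lem:ext}
Let $T$ be faithful on $W$, with $\dim W\le m+1$, and let $\hat w\in L^2(\omega)$. There are $w\in\R^n$ and a faithful extension of $T$ to $W+\Span\{w\}$ with $Tw=\hat w$.
\end{lemma}
\begin{proof}
For each $j$ write $Q_j\hat w=Q_jTv_j+r_j$, with $v_j\in W$ and $r_j\perp Q_jTW$. The eigenspace of $a_j$ contains a unit vector $u_j\perp P_jW$. Set $w=\sum_j(P_jv_j+\|r_j\|u_j)$. For $v\in W$ and $\xi\in\R$,
\[
\|P_j(v+\xi w)\|^2=\|P_j(v+\xi v_j)\|^2+\xi^2\|r_j\|^2=\|Q_j(Tv+\xi\hat w)\|^2 .
\]
Thus the map $v+\xi w\mapsto Tv+\xi\hat w$ is well defined and faithful.
\end{proof}

\begin{theorem}\label{thm:sim}
Under the assumptions of this subsection, choose $x_*$ so that $\|P_je_0\|=\|Q_j\hat e_0\|$ for all $j$. Every $m$-vector method can be given $\delta$-accurate answers such that, for every $k$,
\begin{equation}\label{eq:sim}
\int p_k^2\,d\omega\le2q(x_k)\le e^{\delta}\int p_k^2\,d\omega
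\end{equation}
for a real polynomial $p_k$ of degree at most $k$ with $p_k(0)=1$.
\end{theorem}
\begin{proof}
Let $\mathcal K_k=\Span\{\hat A\hat e_0,\dots,\hat A^k\hat e_0\}$ and $W_k=\Span\{e_k\}+V_k$. We construct faithful maps $T_k$ on $W_k$ such that
\begin{equation}\label{eq:inv}
\hat e_k:=T_ke_k\in\hat e_0+\mathcal K_k,\qquad T_kV_k\subseteq\mathcal K_k .
\end{equation}
The choice of $x_*$ provides $T_0$. The exact value of call $k$ is $Av$, where $v=e_k$ or $v\in V_k$. Apply Lemma~\ref{lem:ext} to $\hat w=\hat AT_kv\in\mathcal K_{k+1}$. Answer with the resulting vector $w_k$, and denote the extension again by $T_k$. Since $|t-a_j|\le\delta a_j$ on $I_j$,
\[
\|P_j(w_k-Av)\|=\|P_j(w_k-a_jv)\|=\|Q_j(\hat A-a_j)T_kv\|\le\delta a_j\|P_jv\|=\delta\|P_jAv\| .
\]
So the answer is $\delta$-accurate. Whatever the method chooses, $W_{k+1}\subseteq W_k+\Span\{w_k\}$. The restriction $T_{k+1}$ of $T_k$ to $W_{k+1}$ then satisfies \eqref{eq:inv} with index $k+1$.

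By \eqref{eq:inv}, $\hat e_k=p_k\hat e_0$ with $p_k$ as stated. Hence
\[
2q(x_k)=\sum_ja_j\|Q_j\hat e_k\|^2=\sum_j\int_{I_j}\frac{a_j}{t}\,p_k(t)^2\,d\omega(t),
\]
and $1\le a_j/t\le e^\delta$ on $I_j$.
\end{proof}

\subsection{Polynomials on few short intervals}
The reduction to a logarithmic potential in the next proof is standard \cite{DTT}. What matters is the choice of the measure.

\begin{lemma}\label{lem:poly}
Let $a_j=e^{jh}$ for $j=0,\dots,N$. There is a probability measure $\omega$ on $\bigcup_jI_j$ such that
\[
\int p^2\,d\omega\ge e^{-\gamma k}
\]
for every real polynomial $p$ of degree at most $k$ with $p(0)=1$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the union of the intervals of length $\delta$ centered at the points $(i+\frac12)h$, $i\in\mathbb Z$. This set is symmetric and $h$-periodic. Write $\mathcal S[G(v)]=\delta^{-1}\int_\Lambda G(v)\,dv$, and define
\[
F(u)=\max\{u,0\}\,e^{-\rho u},\qquad\ell_r(u)=-e^{-ru}\log(1-e^{-|u|})\ge0 .
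\]
In the Appendix we prove that, for all $\theta\in\R$ and $0\le r\le\frac12$,
\begin{equation}\label{eq:sums}
\Big|\mathcal S[F(v-\theta)]-\frac1{\rho^2h}\Big|\le\frac h{12},\qquad
\mathcal S[\ell_r(v-\theta)]\le\frac4h+\log\frac{14}\delta=\frac1{\rho^2h}-h .
\end{equation}

Put $c=(N+\frac12)h+\frac\delta2$. The map $t=e^{v+c-\delta}$ sends $\Lambda\cap[-c,0]$ onto $\bigcup_jI_j$, up to endpoints. Let $\omega$ be the image of the probability density $2\cosh(\rho v)/(\delta Z)$ on $\Lambda\cap[-c,0]$. By convexity of $\cosh$, the normalizing constant satisfies
\begin{equation}\label{eq:Z}
Z\ge\sum_{i=0}^N2\cosh\big(\rho(i+\tfrac12)h\big)=\frac{\sinh(\rho(N+1)h)}{\sinh(\rho h/2)}\ge\frac{2\sinh(\rho\log\kappa)}{\rho h}.
\end{equation}
The last step uses $\sinh(x+y)\ge e^x\sinh y$ and $\sinh(x/2)\le xe^x/2$ for $x,y\ge0$.

We claim that, for every complex $z\ne0$,
\begin{equation}\label{eq:U}
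U(z):=\int\log|1-t/z|\,d\omega(t)\ge-\gamma/2 .
\end{equation}
The integrand does not increase if we replace $z$ by $|z|$, and then by the nearest point of $[e^{-\delta},e^{c-\delta}]$. So we may assume $z=e^{\theta+c-\delta}$ with $-c\le\theta\le0$. Let
\[
\varphi(u)=\log|1-e^u|=\max\{u,0\}-\ell_0(u).
\]
For $v<-c$ we have $\varphi(v-\theta)<0$. Using this fact, and then the symmetry of $\Lambda$, we get
\begin{align*}
Z\,U(z)&\ge\mathcal S\big[(e^{-\rho v}+e^{\rho v})\,\varphi(v-\theta)\,\mathbf 1_{v<0}\big]\\
&=\mathcal S\big[e^{-\rho v}\varphi(v-\theta)\big]
+\mathcal S\big[e^{-\rho v}\big(\varphi(-v-\theta)-\varphi(v-\theta)\big)\mathbf 1_{v>0}\big].
\end{align*}
All the integrals converge absolutely, because $0<\rho<\frac12$. The first term equals $e^{-\rho\theta}\mathcal S[F(v-\theta)-\ell_\rho(v-\theta)]$, which is nonnegative by \eqref{eq:sums}. In the second term $v>0\ge\theta$, so
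\[
\varphi(v-\theta)\le v-\theta,\qquad\varphi(-v-\theta)\ge-v-\theta-\ell_0(v+\theta).
\]
By \eqref{eq:sums}, this term is therefore at least
\[
-2\mathcal S[F(v)]-\mathcal S[\ell_0(v+\theta)]\ge-\frac3{\rho^2h}.
\]
Together with \eqref{eq:Z}, this proves \eqref{eq:U}.

Finally write $p(t)=\prod_i(1-t/z_i)$, with at most $k$ factors. Jensen's inequality gives $\int p^2d\omega\ge\exp\big(2\sum_iU(z_i)\big)\ge e^{-\gamma k}$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.
\begin{proof}
Let $A$ have the eigenvalues $e^{jh}$, $j=0,\dots,N$, each with multiplicity at least $m+2$. The intervals $I_j$ are disjoint because $\delta\le h$. Apply Theorem~\ref{thm:sim} with the measure of Lemma~\ref{lem:poly}. Then $2q(x_k)\ge e^{-\gamma k}$ and $2q(x_0)\le e^\delta$.
\end{proof}

\subsection{Consequences for memory and precision}
\begin{corollary}\label{cor:sqrt}
Let $\kappa\ge100$, $0<\delta\le1/\kappa$ and $n\ge2(m+2)\log^2\kappa\,\log(40/\delta)$. Then the conclusion of Theorem~\ref{thm:main} holds with $\gamma\le14/\sqrt\kappa$, which gives \eqref{II}.
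\end{corollary}
\begin{proof}
Put $X=\log^2\kappa\,\log(40/\delta)$ and $N=\lceil X\rceil$, so that $N+1\le2X$. Then $h\le1$, and $\delta\le h$ because
\[
\delta/h\le2\delta\log(40/\delta)\log\kappa\le2\kappa^{-1}\log(40\kappa)\log\kappa\le1 .
\]
Moreover $h^2+h\log(14/\delta)\le h\log(40/\delta)\le1/\log\kappa$, whence $\rho\ge\frac12-\frac1{16\log\kappa}$. It follows that $\rho\ge0.48$ and $\kappa^\rho\ge0.93\sqrt\kappa$. Thus $\sinh(\rho\log\kappa)\ge0.45\sqrt\kappa$, and $\gamma\le14/\sqrt\kappa$.
\end{proof}

\begin{corollary}\label{cor:digits}
Let $0<\delta\le1/\max\{\kappa,n\}$, and let $K$ be an integer with $2\le K\le\kappa^{1/4}/5$. Suppose that, for every $x_*$ and every $A$ with spectrum in $[1,\kappa]$, some $m$-vector method attains $q(x_K)\le q(x_0)/\kappa$ for all $\delta$-accurate answers. Then
\[
(m+2)\log\frac1\delta\ \ge\ \frac{n\log\kappa}{12\log^2(5K)} .
\]
\end{corollary}
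\begin{proof}
This is clear if $n<2(m+2)$. Otherwise take $N=\lfloor n/(m+2)\rfloor-1$, which is at least $n/(3(m+2))$. Then $\delta\le h$ and $h+\log(14/\delta)\le3\log(1/\delta)$. Theorem~\ref{thm:main} gives $\log\kappa\le\delta+\gamma K$. Hence $\tau=\rho\log\kappa$ satisfies $\tau\sinh\tau\le4K$, and so $\tau\le\log(5K)$. By \eqref{eq:rho},
\[
\frac1{\log^2(5K)}\le\frac1{\tau^2}\le\frac4{\log^2\kappa}+\frac{3\log(1/\delta)}{N\log\kappa}.
\]
Since $\log\kappa\ge4\log(5K)$, we obtain $\log(1/\delta)\ge N\log\kappa/(4\log^2(5K))$.
\end{proof}

Suppose that $K$ is polynomial in $n$. By Corollary~\ref{cor:digits}, $m+2$ vectors with as many digits as the answers then occupy $\Omega(n^2\log\kappa/\log^2n)$ bits. Up to the factor $\log^2n$, this is the size of a dense matrix with $\log\kappa$ digits per entry.

\begin{remark}
A linear solver usually knows its right-hand side exactly. Take $x_0=0$ and regard the first computed gradient, which does not depend on the method, as $-b$. Then $\|A^{-1}b-x_*\|_A\le\delta\|x_*\|_A$, and Theorem~\ref{thm:main} gives $\|x_k-A^{-1}b\|_A\ge(e^{-(\delta+\gamma k)/2}-\delta)\|x_*\|_A$.
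\end{remark}

\section{How sharp is the exponent}\label{sec:sharp}
When $\rho\log\kappa\ge1$, Theorem~\ref{thm:main} forces $\Omega(\rho\kappa^\rho\log(1/\eps))$ calls for a relative accuracy $\eps\le e^{-2}$. We now give an upper bound of the same form, for the same errors and known eigenvalues. Short steps are repeated in order to repair the effect of long ones, as in \cite{KMS}.

\begin{theorem}\label{thm:upper}
Let $A$ have $J$ distinct eigenvalues, all in $[1,\kappa]$. Let $0<\delta\le1/\kappa<1$ and $0<\eps<1$, and put
\[
\bar\rho=\Big(\frac{J}{\log\kappa\,\log(1/\delta)}\Big)^{1/2}.
\]
There is a list of at most $\bar\rho\,\kappa^{\bar\rho}\log\frac1{\delta\sqrt\eps}$ step lengths, depending only on $\delta$, $\eps$ and the eigenvalues, with which the gradient method reaches $q\le\eps\,q(x_0)$ for all $\delta$-accurate answers.
\end{theorem}
\begin{proof}
Let $a_1<\dots<a_J$ and $D=\log(1/\delta)$. A step of length $1/a_j$ multiplies the norm of the $i$-th component of the error by at most $|1-a_i/a_j|+\delta a_i/a_j$. This factor is at most $1$ for $i<j$, equals $\delta$ for $i=j$, and is at most $a_i/a_j$ for $i>j$. Define recursively
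\[
E_i=\log\frac1{\delta\sqrt\eps}+\sum_{j<i}k_j\log\frac{a_i}{a_j},\qquad k_i=\lfloor E_i/D\rfloor,
\]
and make $k_i$ steps of length $1/a_i$ for each $i$. Since $k_iD\ge E_i-D$, the norm of every component is multiplied in total by at most $\sqrt\eps$.

The sums $S_i=k_1+\dots+k_i$ satisfy
\[
S_i\le S_{i-1}+\frac{1}{\bar\rho D}\,\bar\rho E_i,\qquad
\bar\rho E_{i+1}=\bar\rho E_i+\bar\rho\log\frac{a_{i+1}}{a_i}\,S_i .
\]
A $2\times2$ shear with parameter $t\ge0$ has spectral norm at most $e^{t/2}$. The parameters of the above shears add up to at most $J/(\bar\rho D)+\bar\rho\log\kappa=2\bar\rho\log\kappa$. Starting from the vector $(S_0,\bar\rho E_1)=(0,\bar\rho E_1)$, we get $S_J\le\bar\rho E_1\kappa^{\bar\rho}$.
\end{proof}

Take $J=N+1$ and $\delta\le\min\{h,1/\kappa\}$. As $N,\kappa\to\infty$, formula \eqref{eq:rho} gives
\[
\rho=(1+o(1))\,(4+\bar\rho^{\,-2})^{-1/2}.
\]
So $\rho/\bar\rho\to1$ when $\bar\rho\to0$, while $\rho$ tends to the Chebyshev exponent $1/2$ when $\bar\rho\to\infty$. This comparison is in terms of $J$. In terms of the dimension there is a gap, because the lower bound uses $n\ge(m+2)J$.

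\section{Exact gradients of nearly quadratic functions}
We now remove the errors. For $0<\eta\le1/2$, let $\mathcal F(A,\eta)$ be the class of $f\in C^\infty(\R^n)$ such that
\[
(1-\eta)A\preceq\nabla^2f(x)\preceq(1+\eta)A\qquad\text{for all }x.
\]
We consider \emph{deterministic $m$-vector methods with exact line search}. In these methods $d_k\in V_k+\Span\{g_k\}$ and $V_{k+1}$ are functions of the data $(x_i,f(x_i),g_i)_{i\le k}$, and $x_{k+1}$ minimizes $f$ along $d_k\neq0$. We require one of the following conditions, on all smooth $f$ with $\frac12I\preceq\nabla^2f\preceq2\kappa I$.
\begin{enumerate}
\item[(a)] \emph{Angle condition.} For a fixed $\sigma\in(0,1]$ and all $k$, $-g_k^Td_k\ge\sigma\|g_k\|\|d_k\|$.
\item[(b)] \emph{Termination condition.} We have $d_0=-g_0$ and $s_k,g_k\in V_{k+1}$. Whenever $g_{k+1}\perp V_{k+1}$, the direction $d_{k+1}$ is a positive multiple of
\begin{equation}\label{eq:HS}
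-g_{k+1}+\frac{y_k^Tg_{k+1}}{y_k^Ts_k}\,s_k .
\end{equation}
In this case we set $\sigma=(2\kappa)^{-1/2}$.
\end{enumerate}
The Householder method and $L$-$BFGS$ satisfy (b). Indeed, if $g_{k+1}\perp V_{k+1}$, then $g_{k+1}$ is an eigenvector of the matrix $\tilde B_k$ to which the last update is applied, and the inverse $BFGS$ formula gives \eqref{eq:HS}. This is the mechanism behind quadratic termination in \cite{KON,CDZ}.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $C$ with the following property. Let $\kappa\ge100$ and
\[
n\ge C(m+1)\log^2\kappa\,\log\frac{\kappa}{\sigma\eta}.
\]
Consider a deterministic $m$-vector method with exact line search which satisfies (a) or (b). For every $x_0$ and $K$ there are a pd matrix $A$ with spectrum in $[1,\kappa]$ and a function $f\in\mathcal F(A,\eta)$ with $\min f=0$ such that
\[
f(x_k)\ge e^{-14k/\sqrt\kappa}f(x_0)>0\qquad\text{for }k=0,\dots,K.
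\]
\end{theorem}

We turn the errors of Theorem~\ref{thm:sim} into disjoint local modifications of $q$. Such modifications are a familiar way to realize a prescribed sequence of iterates; see, for example, \cite{LLW}.

\begin{proof}
Put $\beta=\sigma^2/\kappa$, $\tau=\beta/20$ and $\delta=\eta\beta^2/C_1$, where the absolute constant $C_1\ge4$ is fixed below. We add $d_k$ to $V_{k+1}$, which gives an $(m+1)$-vector method. For $C$ large, Corollary~\ref{cor:sqrt} applies to it. Take the corresponding $A$, $x_*$ and $\omega$, and answer as in the proof of Theorem~\ref{thm:sim}. With $\hat d_k=T_kd_k$, declare the gradient, the function value and the step length to be
\[
g_k=w_k,\qquad\hat f_k=\tfrac12(\hat e_k,\hat A\hat e_k),\qquad
\lambda_k=-\frac{(\hat A\hat e_k,\hat d_k)}{(\hat d_k,\hat A\hat d_k)} .
\]
The maps $T_k$ are isometries, $T_kg_k=\hat A\hat e_k$, and $d_k$ is stored. Therefore
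\begin{equation}\label{eq:orth}
g_{k+1}^Td_k=(\hat A\hat e_{k+1},\hat d_k)=0 .
\end{equation}
Also $\hat f_k=\frac12\int p_k^2\,d\omega\ge e^{-14k/\sqrt\kappa}\hat f_0>0$. It remains to realize these data by a function.

Let $R_k=\|e_k\|_A$. Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
\[
b_k(x)=\chi\Big(\frac{\|x-x_k\|_A^2}{\tau^2R_k^2}\Big)\Big[\hat f_k-q(x_k)+(g_k-Ae_k)^T(x-x_k)\Big].
\]
We have $|\hat f_k-q(x_k)|\le\delta R_k^2$ by \eqref{eq:sim}, and $\|g_k-Ae_k\|_{A^{-1}}\le\delta R_k$. The product rule then gives
\[
\|A^{-1/2}\nabla^2b_k(x)A^{-1/2}\|\le C_2\,\delta/\tau^2,
\]
where $C_2$ depends only on $\chi$. Choose $C_1\ge400C_2$, so that this bound is at most $\eta$.

We prove by induction that $b_0,\dots,b_k$ have disjoint supports, and that the method applied to $f^{(k)}=q+b_0+\dots+b_k$ produces $x_0,\dots,x_k$ with the declared data. In particular $f^{(k)}\in\mathcal F(A,\eta)$. The case $k=0$ is clear. Assume the statement up to $k$.

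We first check that $-g_k^Td_k\ge\sigma\|g_k\|\|d_k\|$. In case (a) this is the hypothesis, applied to $f^{(k)}$. In case (b) the $\hat d_i$ are positive multiples of the CG directions for $\hat A$. Indeed, if this holds up to $i<k$, then $\hat A\hat e_{i+1}\perp\mathcal K_{i+1}$. Hence $g_{i+1}\perp V_{i+1}$ by \eqref{eq:inv}, and $T_{i+1}$ maps \eqref{eq:HS} to the next CG direction. A CG direction $\hat d$ at a gradient $\hat g$ satisfies
\[
(\hat g,\hat d)=-\|\hat g\|^2,\qquad
\tfrac12\|\hat d\|^2\le(\hat d,\hat A\hat d)\le(\hat g,\hat A\hat g)\le\kappa\|\hat g\|^2,
\]
since the spectrum of $\hat A$ lies in $[\frac12,\kappa]$. This gives the required angle.

It follows that $\lambda_k>0$ and
\[
\hat f_k-\hat f_{k+1}=\frac{(g_k^Td_k)^2}{2(\hat d_k,\hat A\hat d_k)}\ge\frac{\sigma^2\|\hat A\hat e_k\|^2}{2\kappa}\ge\frac\beta2\,\hat f_k .
\]
By \eqref{eq:sim} and $\delta\le\beta/4$, we obtain $R_{k+1}\le e^{-\beta/8}R_k$. Thus $(1+\tau)R_{k+1}<(1-\tau)R_k$. The support of $b_i$ lies in the shell $(1-\tau)R_i\le\|x-x_*\|_A\le(1+\tau)R_i$, so the supports remain disjoint. Hence $f^{(k+1)}$ is strictly convex and has the declared data at $x_0,\dots,x_{k+1}$. By \eqref{eq:orth}, these points are the results of its exact line searches. This completes the induction.

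The function $f=f^{(K)}$ equals $q$ near $x_*$, so its minimum is zero.
\end{proof}

\section{Self correcting properties which survive the perturbations}
We finally show that these problems are easy with full memory. Consider the $BFGS$-type iteration
\begin{equation}\label{eq:bfgs}
d_k=-\tilde B_k^{-1}g_k,\qquad x_{k+1}=x_k-\frac{g_k^Td_k}{z_k^Td_k}\,d_k,\qquad B_{k+1}=\Phi(\tilde B_k,d_k,z_k),
\end{equation}
where $B_0=I$ and
\begin{equation}\label{eq:errs}
\|g_k-Ae_k\|_{A^{-1}}\le\delta\|e_k\|_A,\qquad\|z_k-Ad_k\|_{A^{-1}}\le\delta\|d_k\|_A .
\end{equation}
This covers the minimization of $q$ with two $\delta$-accurate calls per iteration. It also covers exact line searches on $f\in\mathcal F(A,\delta)$ with minimizer $x_*$. In that case take $z_k=y_k/\lambda_k$, and observe that $g_k$ and $z_k$ are averaged Hessians applied to $e_k$ and $d_k$.

\begin{theorem}\label{thm:bfgs}
Let $A$ have spectrum in $[1,\kappa]$, and let \eqref{eq:errs} hold with $\delta\le1/10$. Suppose that the matrices $\tilde B_k$ are pd and satisfy
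\begin{equation}\label{eq:weighted}
\tr(A^{-1}\tilde B_k)\le\tr(A^{-1}B_k),\qquad\det\tilde B_k\ge\det B_k,
\end{equation}
as is the case for $BFGS$, where $\tilde B_k=B_k$. Then, for $k\ge1$ and until $x_*$ is reached,
\[
\|e_k\|_A^2\le\Big(\frac{3n\log\kappa}{k}+10\delta^2\Big)^k\|e_0\|_A^2 .
\]
In particular $\|e_k\|_A^2\le e^{-k}\|e_0\|_A^2$ for $k\ge12n\log\kappa$.
\end{theorem}

The proof adapts the potential argument of Byrd and Nocedal \cite{BN}. See \cite{JJM} for its non-asymptotic form, and \cite{XBN} for $BFGS$ with bounded absolute errors.

\begin{proof}
After the change of variables $x\mapsto A^{1/2}x$, we may assume that $A=I$ and that $B_0$ has spectrum in $[1/\kappa,1]$. The function $\Psi(B)=\tr B-\log\det B-n$ is nonnegative, $\Psi(B_0)\le n\log\kappa$, and $\Psi(\tilde B_k)\le\Psi(B_k)$.

Rescale the pair $(d_k,z_k)$ to a pair $(d,z)$ with $\|d\|=1$. Write $z=(1+a)d+u$, where $u\perp d$ and $a^2+\|u\|^2\le\delta^2$. Let $\theta_k$ be the angle between $d$ and $-g_k$, and put $t=\|\tilde B_kd\|^2/d^T\tilde B_kd$. Then $d^T\tilde B_kd=t\cos^2\theta_k$. Since $\det B_{k+1}=\det\tilde B_k\cdot z^Td/d^T\tilde B_kd$,
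\begin{align*}
\Psi(B_{k+1})-\Psi(\tilde B_k)
&=a-\log(1+a)+\frac{\|u\|^2}{1+a}+(1-t+\log t)+\log\cos^2\theta_k\\
&\le\frac{\delta^2}{1-\delta}-\sin^2\theta_k .
\end{align*}
Hence $\sum_{i<k}\sin^2\theta_i\le n\log\kappa+k\delta^2/(1-\delta)$.

The component of $e_{k+1}$ orthogonal to $d$ is that of $e_k$. Its norm is at most $((1+\delta)\sin\theta_k+\delta)\|e_k\|$. The remaining component satisfies
\[
|e_{k+1}^Td|=\frac{|a\,e_k^Td-(g_k-e_k)^Td|}{1+a}\le\frac{2\delta}{1-\delta}\|e_k\| .
\]
Therefore $\|e_{k+1}\|^2\le(\frac52\sin^2\theta_k+7\delta^2)\|e_k\|^2$. Multiplying these inequalities and comparing the geometric mean with the arithmetic mean proves the theorem.
\end{proof}

\begin{remark}
Take $\eta=1/\kappa$ and $m$ fixed in Theorem~\ref{thm:smooth}, and let $\eps\le1/2$. In dimension $O(\log^3\kappa)$, the Householder method and $L$-$BFGS$ can need $\Omega(\sqrt\kappa\log(1/\eps))$ exact line searches. On the same functions $BFGS$ needs $O(\log^4\kappa+\log(1/\eps))$.
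\end{remark}

\begin{remark}\label{rem:weighted}
The inequalities \eqref{eq:weighted} differ from those in \eqref{I} only by the weight $A^{-1}$. Nevertheless, under the hypotheses of Corollary~\ref{cor:sqrt} and for $\kappa\ge1000$, no rule for $\tilde B_k$ which always ensures \eqref{eq:weighted} can make \eqref{eq:bfgs} an $m$-vector method. Otherwise \eqref{II} and Theorem~\ref{thm:bfgs} would give $e^{-\delta-28k/\sqrt\kappa}\le e^{-k}$ for all large $k$.
\end{remark}

\section{Conclusions and future works}
Two stored directions suffice for quadratic termination. Under worst-case relative errors $\delta\le1/\kappa$, however, a method in the sense of Definition~\ref{def:method} needs $\Omega(n/(\log^2\kappa\,\log(1/\delta)))$ directions to improve on the order of the Chebyshev rate. With $n$ directions, $BFGS$ depends on $\kappa$ only logarithmically. For this class of methods, Remark~\ref{rem:weighted} sets a limit to the improvement of self correction sought in \cite{CDZ}.

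Three questions remain open. We do not know whether the factor $m+2$ in the dimension can be replaced by an additive term of order $m$. We do not know whether independent random errors force the same bounds. Finally, we do not know whether an $\mathcal L$QN method whose directions leave the span of the stored vectors can avoid them.

\section*{Appendix: details on Lemma~\ref{lem:poly}}
We prove \eqref{eq:sums}. Observe that $\mathcal S[G(v-\theta)]$ is the average of the lattice sums $\sum_{j\in\mathbb Z}G(u+jh)$ as $u$ runs over an interval of length $\delta$.

The function $F$ is continuous and decays exponentially, and its Fourier transform is $(\rho+\mathrm i\xi)^{-2}$. By Poisson summation,
\[
\sum_jF(u+jh)=\frac1h\sum_{\nu\in\mathbb Z}\frac{e^{2\pi\mathrm i\nu u/h}}{(\rho+2\pi\mathrm i\nu/h)^2}.
\]
The term $\nu=0$ is $1/(\rho^2h)$. The other terms have total modulus at most $\frac h{2\pi^2}\sum_{\nu\ge1}\nu^{-2}=h/12$. This proves the first estimate.

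For the second one, write $\ell_r(u)=\sum_{\nu\ge1}\nu^{-1}e^{-\nu|u|-ru}$. This function is convex on each open half-line, and
\[
\int_\R\ell_r(u)\,du=\sum_{\nu\ge1}\frac2{\nu^2-r^2}\le\sum_{\nu\ge1}\frac2{\nu^2-\frac14}=4 .
\]
If $|u|\ge h/2$, convexity bounds $\ell_r(u)$ by its mean on $(u-h/2,u+h/2)$. Hence the lattice points outside $(-h/2,h/2)$ contribute at most $4/h$. For the remaining point we use
\[
\ell_r(u)\le-\log(1-e^{-|u|/2})\le\log(1+2/|u|).
\]
The last function decreases with $|u|$, and $(\Lambda-\theta)\cap(-h/2,h/2)$ has measure $\delta\le1$. So the average contribution of this point is at most
\[
\frac1\delta\int_{-\delta/2}^{\delta/2}\log\frac{5}{2|u|}\,du=\log\frac{5e}\delta\le\log\frac{14}\delta .
\]

\begin{thebibliography}{99}
\small
\bibitem{B} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In \emph{Proc. FOCS}, 2024.
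\bibitem{BN} R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.
\bibitem{CDZ} S. Cipolla, C. Di Fiore and P. Zellini. A variation of Broyden Class methods using Householder adaptive transforms. arXiv:1906.00034, 2019.
\bibitem{DFST} S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DFLZ} C. Di Fiore, S. Fanelli, F. Lepore and P. Zellini. Matrix algebras in quasi-Newton methods for unconstrained minimization. \emph{Numer. Math.}, 94:479--500, 2003.
\bibitem{DTT} T. A. Driscoll, K.-C. Toh and L. N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40:547--578, 1998.
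\bibitem{EF} D. Ek and A. Forsgren. Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function. arXiv:1809.10590, 2018.
\bibitem{G} A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113:7--63, 1989.
\bibitem{GS} A. Greenbaum and Z. Strako\v s. Predicting the behavior of finite precision Lanczos and conjugate gradient computations. \emph{SIAM J. Matrix Anal. Appl.}, 13:121--137, 1992.
\bibitem{JJM} Q. Jin, R. Jiang and A. Mokhtari. Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267, 2024.
\bibitem{K} J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.
\bibitem{KMS} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In \emph{Proc. COLT}, 2022.
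\bibitem{KON} T. G. Kolda, D. P. O'Leary and L. Nazareth. BFGS with update skipping and varying memory. \emph{SIAM J. Optim.}, 8:1060--1083, 1998.
\bibitem{KDG} I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
\bibitem{LLW} B. Liu, C. Li and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.
\bibitem{LN} D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Math. Program.}, 45:503--528, 1989.
\bibitem{MSSV} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. In \emph{Proc. COLT}, 2022.
\bibitem{MMS} C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{Proc. SODA}, 2018. arXiv:1708.07788.
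\bibitem{N} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175, 1992.
\bibitem{P} M. J. D. Powell. Some convergence properties of the conjugate gradient method. \emph{Math. Program.}, 11:42--49, 1976.
\bibitem{XBN} Y. Xie, R. H. Byrd and J. Nocedal. Analysis of the BFGS method with errors. \emph{SIAM J. Optim.}, 30:182--209, 2020.
\end{thebibliography}
\end{document}
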